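# Facets and a constant integrality gap from flow covers for uncapacitated lot-sizing in remanufacturing with separate setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that remanufactures has to plan two production lines against one stream of demand. For the uncapacitated single-item lot-sizing problem with separate setups, Syed Ali et al. (2018) gave sufficient conditions for five families of flow cover inequalities to define facets of an aggregated subproblem. Under the same standing assumptions, we give necessary and sufficient conditions for every cover whose largest capacity exceeds its excess. We then pass from the subproblem to the original problem, with no final inventory of serviceable products. Here the facility location reformulation has an unbounded integrality gap, even after all valid inequalities of the subproblem are added. We show that flow covers written over time windows are much stronger. An explicit subfamily defines facets of the original problem, and the whole family, together with the $(\ell,S)$ inequalities, has integrality gap at most 58 for all nonnegative costs. The proof also gives a polynomial-time 58-approximation algorithm.

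## 1. Introduction

Remanufacturing restores used products to the quality of new ones, saving both material and energy. Returns seldom match demand in amount or timing, so many firms run a remanufacturing line beside an ordinary manufacturing line. The basic planning model for such a system is the Economic Lot Sizing Problem with Remanufacturing and Separate Setups (ELSRs). This paper asks how strong flow cover inequalities are for this model.

### 1.1. Literature review

ELSRs was studied by Teunter et al. (2006). It is NP-hard even with time-invariant costs (Retel Helmrich et al., 2014), and Akartunalı and Arulselvan (2016) rule out a fully polynomial approximation scheme unless P = NP. Shortest path and facility location reformulations are due to Retel Helmrich et al. (2014) and Cunha and Melo (2016). The work closest to ours is Syed Ali et al. (2018), who aggregate the horizon into a set with two knapsack constraints and prove that five families of flow covers define facets of this set under sufficient conditions.

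Flow covers originate with Padberg et al. (1985), and Gu et al. (1999) study their lifting. Atamtürk and Muñoz (2004) and Atamtürk et al. (2017) extend them, with facet conditions, to capacitated lot-sizing and to path networks. The network of ELSRs is a ladder rather than a path. The inequalities we use on it are of the mixed dicut type known for uncapacitated networks (Van Roy and Wolsey, 1985; Ortega and Wolsey, 2003), so our contribution concerns their strength, not their validity.

Cover inequalities give constant integrality gaps for several lot-sizing problems without returns (Levi et al., 2008; Carnes and Shmoys, 2015; Li, 2017). We use the round-or-separate method of Carr et al. (2000), the idea of treating sizes as priorities from Chakrabarty et al. (2010), and a colouring argument of Asinowski et al. (2013). We are not aware of an earlier constant integrality gap or constant-factor approximation for ELSRs with general nonnegative costs.

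### 1.2. Contributions and outline of the paper

We strengthen the facet results of Syed Ali et al. (2018) in three ways: i) we replace their sufficient conditions by exact ones (Proposition 2); ii) we obtain flow cover facets of ELSRs itself (Proposition 4); and iii) we prove that flow covers over time windows reduce an unbounded integrality gap to a constant (Propositions 1 and 5).

Section 2 states the model, and Section 3 shows the limits of the existing relaxations. Section 4 contains the facet results and Section 5 the bound on the gap. Section 6 concludes. All proofs are in Appendix A.

## 2. Problem definition and formulation

Let $N=\{1,\dots,n\}$. Period $t$ has demand $d_t$ and returns $r_t$. We write $[k,l]=\{k,\dots,l\}$, $d(T)=\sum_{t\in T}d_t$ and $d_{k,l}=d([k,l])$, and likewise for other vectors. Let $D=d(N)$, $R=r(N)$ and $a^+=\max\{a,0\}$.

The superscript $c\in\{r,m\}$ denotes the remanufacturing or the manufacturing line. The variables are production $x^c_t$, setups $y^c_t$, and the inventories $I^r_t$ of returns and $I^s_t$ of serviceable products. With $m^r_t=\min\{r_{1,t},d_{t,n}\}$ and $m^m_t=d_{t,n}$, the problem is

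$$Z=\min\sum_{t\in N}\left(K^r_ty^r_t+K^m_ty^m_t+p^r_tx^r_t+p^m_tx^m_t+h^r_tI^r_t+h^s_tI^s_t\right)\tag{1}$$

subject to

$$I^r_t=I^r_{t-1}+r_t-x^r_t,\qquad I^s_t=I^s_{t-1}+x^r_t+x^m_t-d_t\qquad(t\in N),\tag{2}$$

$$x^c_t\le m^c_ty^c_t\qquad(t\in N,\ c\in\{r,m\}),\tag{3}$$

$$x,I\ge0,\qquad y\in\{0,1\}^{2n},\qquad I^r_0=I^s_0=I^s_n=0.\tag{4}$$

All data are nonnegative rationals, and $X$ denotes the feasible set.

The condition $I^s_n=0$ is absent from the basic formulation of Syed Ali et al. (2018), but their facility location reformulation imposes it. It does not change $Z$ if $h^r_t\le h^s_t$ for all $t$, because surplus can then be removed from the last lots at no cost. Under this condition, (2) and nonnegativity imply $x^c_t\le m^c_t$. Thus (3) only says that production requires a setup.

## 3. Extended reformulations for ELSRs

The facility location (FL) reformulation splits $x^c_t$ according to the demand period $j\ge t$ that it serves, and bounds each part by $d_jy^c_t$. It also splits $x^r_t$ according to the return period $i\le t$ that supplies it, with bounds $r_iy^r_t$. Its LP bound equals that of the shortest path reformulation (Syed Ali et al., 2018, Proposition 1).

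The subproblem studied in that paper is

$$X^s=\left\{(x,y)\in\mathbb R^{2n}_+\times\{0,1\}^{2n}:\ x^r(N)\le R,\ \ x^r(N)+x^m(N)\ge D,\ \ (3)\right\},$$

under the following assumptions:

(i) $D>R>0$ and all $m^r_t>0$;

(ii) $m^m(N\setminus\{t\})\ge D$ for all $t$;

(iii) $D=m^m_1>\dots>m^m_n>0$;

(iv) $m^r(N)>R$.

Then $\operatorname{conv}(X^s)$ is full-dimensional (their Proposition 2, where positivity of $m^r_t$ is implicit). We use (i)–(iv) only in statements about $X^s$.

**Proposition 1.** *For every integer $Q\ge2$ there is an instance with $n=3$ satisfying (i)–(iv) such that $Z=1$, while the LP relaxation of FL with all valid inequalities of $X^s$ added has value at most $1/Q$.*

## 4. Polyhedral analysis for ELSRs

### 4.1. Exact facet conditions for the subproblem

Call each pair $(c,t)$ an *arc*. Let $E=E^r\cup E^m$ be the set of arcs, with variables $x_j,y_j$ and capacities $m_j$. For disjoint arc sets $S$ and $L$, the five families of Syed Ali et al. (2018) all have the form

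$$s+\sum_{j\in L}\kappa_jy_j\ \ge\ \sum_{j\in S}\rho_j(1-y_j),\tag{5}$$

where $\bar m=\max_{j\in S}m_j$, $\rho_j=(m_j-\lambda)^+$ and $\kappa_j=\max\{\bar m,m_j\}-\lambda$. The remaining data are as follows.

| Cover (their numbering) | Sets | Excess $\lambda$ | $s$ |
|---|---|---|---|
| Returns, (17)–(18) | $S,L\subseteq E^r$ | $m(S)-R$ | $R-x(S\cup L)$ |
| Demands, (19)–(20) | $S,L\subseteq E^m$, $U=E^m\setminus(S\cup L)$ | $m(S)-D+R$ | $x(U)$ |
| Returns-and-demands, (21) | $S\subseteq E$, $L=\emptyset$, $U=E\setminus S$ | $m(S)-D$ | $x(U)$ |

We assume $0<\lambda<\bar m$, which says that $S$ is a cover and that some $\rho_j$ is positive. Write $S^c=S\cap E^c$, and consider the condition

$$\bar m-\lambda<m_j\le\bar m\qquad\text{for all }j\in L.\tag{6}$$

**Proposition 2.** *Assume (i)–(iv) and $0<\lambda<\bar m$.*

*(a) A returns cover inequality defines a facet of $\operatorname{conv}(X^s)$ if and only if (6) holds.*

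*(b) A demands cover inequality defines a facet if and only if (6) holds, $m(E^r)+\lambda\ge R+\max_{j\in E^r}m_j$, and one of the following holds:*

- $U=\emptyset$;
- $m(U)>\bar m-\lambda$;
- $|U|=1$ *and* $m(U)=\bar m-\lambda$.

*(c) Let $\delta=m(S^r)-R$. A returns-and-demands cover inequality defines a facet if and only if one of the following holds:*

- $\delta<0$;
- $\delta=0$ *and* $\rho_j>0$ *for some* $j\in S^r$;
- $\delta>0$, $S^m\ne\emptyset$, *and* $m_j\le\lambda-\delta$ *for all* $j\in S^m$.

Sufficiency in (a) is essentially the single-node result of Padberg et al. (1985). Proposition 2 contains Propositions 4–8 of Syed Ali et al. (2018), once two apparent misprints in the text available to us are corrected.

First, the upper bound $\overline{m_t}$ in their Propositions 5 and 7 should be $\bar m$. Second, their Proposition 8 asks for $m(E^r\setminus S)<R$, which should read $m(S^r)<R$. Indeed, let $d=(2,4,4)$ and $r=(6,0,0)$, and let $S$ consist of the first two remanufacturing arcs. This meets the printed hypotheses but fails (c). With the corrected hypothesis, (c) shows that their other conditions can be replaced by $0<\lambda<\bar m$.

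### 4.2. Flow covers for the original problem

We use the $(\ell,S)$ inequalities of Barany et al. (1984) in the form

$$\sum_{c\in\{r,m\}}\ \sum_{t\le b}(x^c_t-d_{t,b}\,y^c_t)^+\le I^s_b\qquad(b\in N).\tag{7}$$

The set $X^s$ compares all returns with all demands. We instead compare the returns of a time window with the demands of an arbitrary set of periods.

**Definition 1.** The *blocks* of $T\subseteq N$ are its maximal intervals. Let $\partial T=\{t\in N\setminus T:t+1\in T\}$. For $t\in T$, let $d^T_t$ be the demand from $t$ to the end of its block, and put

$$\phi^c_t(T,\lambda)=\min\left\{x^c_t,\ \min\{\lambda,d^T_t\}\,y^c_t\right\}.$$

Let $A=[k,l]\subseteq N$, where the empty interval is written $[1,0]$. If $\lambda=d(T)-r(A)>0$, the *demands window cover inequality* is

$$I^r_{k-1}+I^s(\partial T)+\sum_{t\in T}\phi^m_t(T,\lambda)+\sum_{t\in T\setminus A}\phi^r_t(T,\lambda)\ge\lambda.\tag{8}$$

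If $\lambda=r(A)-d(N\setminus T)>0$, the *returns window cover inequality* is

$$I^r_l+I^s(\partial T)+\sum_{t\in T\cap A}\phi^r_t(T,\lambda)\ge\lambda.\tag{9}$$

Each of (7)–(9) stands for finitely many linear inequalities, one for each choice of terms in the maxima or minima.

**Proposition 3.** *Inequalities (7)–(9) are valid for $X$.*

**Proposition 4.** *Suppose all demands are positive. Let $l\ge2$, $l\in T\subseteq[1,l]$ and $\lambda=d(T)-r_{1,l}>0$. Let $L\subseteq T$ contain the first period of every block. Assume that*

*(a) $d(T\cap[1,j])<r_{1,j}$ for $1\le j<l$, and*

*(b) $1\in T$ or $r_1<d_1$.*

*Then the following linear form of (8) defines a facet of $\operatorname{conv}(X)$:*

$$I^s(\partial T)+x^m(T\setminus L)+\sum_{t\in L}\min\{\lambda,d^T_t\}\,y^m_t\ge\lambda.\tag{10}$$

Condition (a) says that the returns first run out in period $l$ when they serve only $T$. For example, $d=(4,4,2,4,5)$, $r=(3,0,1,0,0)$ and $T=L=\{3,5\}$ give the facet $I^s_2+I^s_4+2y^m_3+3y^m_5\ge3$.

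## 5. Worst-case strength of flow cover inequalities

Let $P^W$ be the LP relaxation of (2)–(4) with (7)–(9) added, and let $Z^W$ be the minimum of (1) over $P^W$. Our main result bounds the gap independently of the horizon and the data.

**Proposition 5.** *For every $z\in P^W$ there is $\hat z\in\operatorname{conv}(X)$ with $\hat z\le58z$ in every coordinate. Hence, for all nonnegative costs,*

$$Z^W\le Z\le58\,Z^W.$$

The proof selects setups in two rounds on each line. The first round works on all periods. A minimum cut then identifies the periods that are still short of supply, and the second round works on those alone. If the resulting capacities admit no production plan, we exhibit a violated window cover. An algorithm therefore does not need exact separation.

**Corollary 1.** *Problem (1)–(4) with nonnegative costs has a deterministic polynomial-time 58-approximation algorithm.*

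## 6. Conclusions and future research

We determined exactly when the flow covers of Syed Ali et al. (2018) with $0<\lambda<\bar m$ are facets of their subproblem, and showed that no inequalities for that subproblem can bound the gap of the known reformulations. Flow covers over time windows give both facets of the original problem and a constant gap.

We do not claim that 58 is tight, and we have not tested the inequalities computationally. The best constant, exact facet conditions for all of (8) and (9), and extensions to production capacities or several items remain open.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Take $d=(Q,Q,Q)$, $r=(Q-1,0,0)$ and $K^m_2=h^s_1=1$, with all other costs zero. Assumptions (i)–(iv) hold. If $y^m_2=0$ then $I^s_1\ge1$, and manufacturing in every period costs 1. Hence $Z=1$.

Consider the point

$$x^r=(0,Q-1,0),\quad y^r=(1,1,1),\quad x^m=(Q,1,Q),\quad y^m=(1,1/Q,1),\quad I^s=0.$$

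It satisfies the relaxation of FL, with each demand served in its own period, and costs $1/Q$. Replacing $(x^m_1,x^m_2,y^m_2)$ by $(1,Q,1)$ or by $(Q+1,0,0)$ gives two points of $X^s$. Their combination with weights $1/Q$ and $1-1/Q$ is $(x,y)$. ∎

### A.2. Proof of Proposition 2

Let $g$ be the manufacturing arc of period 1, and let $S^+=\{j\in S:\rho_j>0\}$. If $g\in S$, then $\lambda\ge m(S\setminus\{g\})$, so $S^+=\{g\}$. For all three types of cover, the points of $X^s$ satisfy $s\ge0$ and

$$s+x(S\cup L)\ge m(S)-\lambda.\tag{11}$$

*Tight points.* At a point of $X^s$, let $S^0=\{j\in S^+:y_j=0\}$ and $L^1=\{j\in L:y_j=1\}$. Then (5) reads $s+\kappa(L^1)\ge\rho(S^0)$.

Suppose $|S^0|\le|L^1|$. Since $\rho_i\le\bar m-\lambda\le\kappa_j$, the inequality holds, and equality forces

(T1) $s=0$, $|S^0|=|L^1|$, $m_i=\bar m$ on $S^0$, and $m_j\le\bar m$ on $L^1$.

Suppose $|S^0|>|L^1|$. By (11),

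$$s\ge m(S^0)-m(L^1)-\lambda\ge\rho(S^0)-\kappa(L^1)+(|S^0|-|L^1|-1)\lambda.$$

The inequality again holds, and equality forces

(T2) (11) is tight, $|S^0|=|L^1|+1$, all arcs of $(S\setminus S^0)\cup L^1$ are at capacity, and $m_j\ge\bar m$ on $L^1$.

*Necessity.* Whenever a condition fails, we find an equation on the face that is not a multiple of the equality form of (5). This suffices by full-dimensionality.

Let $j\in L$ violate (6). If $m_j>\bar m$, then $j$ is open only at points of type (T2). If $m_j\le\bar m-\lambda$, it is open only at points of type (T1). There (11) gives $x(L^1)\ge|L^1|\bar m-\lambda$, so $x_j\ge\bar m-\lambda$. In both cases $x_j=m_jy_j$ on the face.

In (b), all tight points have $x(E^m)\le m(S)$, and hence $x(E^r)\ge R-\lambda$. If the condition on $E^r$ fails, the largest remanufacturing arc is therefore always open.

Now suppose that (6) holds and the condition on $U$ fails. Then $g\notin U\cup L$, so $S^+=\{g\}$ and $x(U)\in\{0,\bar m-\lambda\}$ on the face. If $m(U)<\bar m-\lambda$, all flows in $U$ vanish. Otherwise $|U|\ge2$ and $x_i/m_i=x_j/m_j$ for all $i,j\in U$.

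In (c), $U\neq\emptyset$ by (ii) and $\lambda<\bar m$. There are three ways to fail.

- If $\delta=0$ and $S^+\subseteq E^m$, then (T2) gives $x(S^r)=R$. So $x_j=0$ on the face for all $j\in E^r\setminus S$, and this set is nonempty by (iv).
- If $\delta>0$ and $S^m=\emptyset$, then (T1) is impossible because $R<D$. So $x_j=m_jy_j$ for $j\in S$.
- If $\delta>0$ and $m_j>\lambda-\delta$ for some $j\in S^m$, then $y_j=1$ on the face. In (T1) this follows from $x(S^m)\ge D-R=m(S^m)-(\lambda-\delta)$. In (T2) it holds because the closed arc must lie in $S^r$.

*Sufficiency.* Let $\alpha x+\mu y=\alpha_0$ hold on the face. We show that it is a multiple of the equality form of (5). In (a) and (b), let $h\in S$ have $m_h=\bar m$.

For (a), any tight remanufacturing part can be combined with any manufacturing part having $x(E^m)\ge D$. By (ii), the latter form a full-dimensional set, so $\alpha$ and $\mu$ vanish on $E^m$.

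Points with $S$ open and $x(S)=R$ show that $\alpha$ is constant on $S$. Subtract a multiple of (5) to make this constant zero. Closing any one $j\in S$ and sending $\min\{R,m(S)-m_j\}$ through the rest of $S$ is tight. So $\mu$ vanishes on $S$, and $\alpha_0=0$.

Finally, close $h$ and open one arc $j\in E^r\setminus S$. If $j\in L$, each $x_j\in[\bar m-\lambda,m_j]$ gives a tight point with $x(S)=R-x_j$. If $j\notin L$, each small $x_j$ gives a tight point with $S\setminus\{h\}$ at capacity. Thus $\alpha_j=\mu_j=0$.

For (b) and (c), let $H=E\setminus(U\cup L)$. Every feasible point with $S^+$ open, $L$ closed and $x(U)=0$ is tight. The arcs of $H$ can supply more than $D$, namely $D+\lambda$ in (b) and $D+\lambda-\delta^+$ in (c). By the stated conditions, they can still supply $D$ after any one arc of $H\setminus S^+$ is closed. Hence $\alpha$ vanishes on $H$, and $\mu$ vanishes on $U\cup(H\setminus S^+)$. The equation becomes

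$$\sum_{j\in U\cup L}\alpha_jx_j+\sum_{j\in L}\mu_jy_j=\sum_{j\in S^+}\mu_j(1-y_j).$$

In (c), each of the three conditions gives $m(S^r\setminus\{i\})\le R$ for all $i\in S^+$, with strict inequality for at least one $i$, which we call $h$. For $\delta>0$ this holds because $S^+\subseteq S^r$ and $m_i>\lambda>\delta$.

In both (b) and (c), subtract a multiple of (5) so that $\mu_h=0$. For $j\in L$, close $h$, open $j$, fill $S\setminus\{h\}$ and remanufacture $R$. Every $x_j\in[\bar m-\lambda,m_j]$ is then tight, so $\alpha_j=\mu_j=0$. If $U=\emptyset$, then $g\in S$ by (6), so $S^+=\{h\}$ and we are done.

Otherwise, for $i\in S^+$, consider the tight points that close $i$ and $L$, fill $S\setminus\{i\}$ and have $x(U)=\rho_i$. We claim that they exist for each $i$, and that for $i=h$ their vectors $(x_j)_{j\in U}$ span $\mathbb R^U$. In (b) this follows directly from the condition on $U$.

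In (c) we have $m(U\cap E^m)\ge\rho_i$. This is strict if $g\in U$, and it follows from (ii) if $g\in S$. So the points exist. If $U\cap E^r=\emptyset$, then $\delta>0$, which forces $g\in U$. Hence for $i=h$ we can put small positive flows on $U\cap E^r$ and distribute the rest so that $0<x_j<m_j$ on $U$ and $x(E^r)<R$. All nearby vectors with $x(U)=\rho_h$ are feasible, which proves the claim.

The claim gives $\alpha=0$ on $U$, and then $\mu=0$ on $S^+$. ∎

### A.3. Proof of Proposition 3

Fix a point of $X$. If (7) has a positive term, let $t$ be the first period with one. The left side is at most the production in $[t,b]$ minus $d_{t,b}$, which is at most $I^s_b$.

Summing (2) over blocks and over $A$ gives, for every $T$,

$$I^s(\partial T)+x^r(T)+x^m(T)\ge d(T),\qquad x^r(N\setminus T)\le d(N\setminus T)+I^s(\partial T),$$

$$r(A)-I^r_l\le x^r(A)\le r(A)+I^r_{k-1}.$$

So (8) and (9) hold with each $\phi^c_t$ replaced by $x^c_t$, whatever the sign of $\lambda$. Call these their *flow versions*.

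If some $\phi$-term of (8) or (9) equals $\lambda$, the inequality holds. Otherwise each $\phi$-term equals $\min\{x^c_t,d^T_t\}$. In each block, find the first period, if any, that has a term with $x^c_t>d^T_t$, and delete it together with the rest of the block. The remaining set $T^-$ has $\partial T^-\subseteq\partial T$. By the flow version for $T^-$, the inventory terms and the terms in $T^-$ sum to at least $\lambda-d(T\setminus T^-)$. The first deleted periods contribute at least $d(T\setminus T^-)$. ∎

### A.4. Proof of Proposition 4

By (2), we may use $x^m$, $I^s_1,\dots,I^s_{n-1}$ and $y$ as coordinates. Let $e$ be the first period of the last block, and let $\gamma_t=\min\{\lambda,d^T_t\}$. Condition (a) for $j=l-1$ gives $\lambda<d_l$, so $\gamma_t=\lambda$ on the last block. Call the blocks of $N\setminus T$ *gaps*.

By (a), a plan is feasible if it manufactures all demand outside $T$ and at least $\lambda$ units of the demand in $T$, and remanufactures the rest just in time. We specify plans by their manufacturing only. Fix an equation that holds on the face defined by (10).

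*Step 1.* Open all setups except the manufacturing setups in $L\setminus\{e\}$. In period $e$, manufacture an amount strictly between $\lambda$ and $d_l$ for use in period $l$. In each $t\notin T$, manufacture $d_t-\varepsilon$. For small $\varepsilon>0$, this plan is tight and has $x^r_t>0$ and $I^r_t>0$ for all $t\in N$.

We can therefore slightly increase any coordinate $x^m_t$ with $t\notin T$, or $I^s_t$ with $t\notin\partial T$, and stay on the face. We can also close $y^m_t$ for $t\in T\setminus L$. All these variables have coefficient zero.

*Step 2.* For $t\in L$, define a plan $\Pi_t$. Period $t$ manufactures for the rest of its block and for the following gap, if any. Every other gap is manufactured in its first period. If $\gamma_t<\lambda$, the lot serving period $e-1$ is enlarged by $\lambda-\gamma_t$ units, which are used in period $l$. This plan is feasible and tight.

Let $t$ range over the first periods of the blocks. Each remanufacturing setup is idle in one of these plans, and so is each manufacturing setup outside $T\cup\{1\}$. Their coefficients are therefore zero. If $1\notin T$, then $y^m_1=1$ on $X$ by (b), and we absorb this term into the constant.

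The equation now involves only $I^s_t$ for $t\in\partial T$, $x^m_t$ for $t\in T$, and $y^m_t$ for $t\in L$. Subtract a multiple of (10) to make its constant zero.

*Step 3.* Close the manufacturing setups in $L$. Supply $\lambda$ manufactured units to period $l$, either through $I^s_{e-1}$ (if $e>1$) or through one $x^m_t$ with $t\in[e,l]\setminus L$. These plans are tight, so those coefficients vanish.

Any other continuous variable of (10) belongs to an earlier block. Supply $\varepsilon$ units to that block through this variable, and $\lambda-\varepsilon$ units to period $l$ through $I^s_{e-1}$. Its coefficient vanishes too.

*Step 4.* For $t\in L$, we can change $x^m_t$ in $\Pi_t$ and remain tight. In the last block, move $\varepsilon$ units of $d_l$ to remanufacturing. In an earlier block, manufacture the following gap in its own first period. So the coefficients of $x^m_t$ and $y^m_t$ vanish.

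Thus every equation on the face is a combination of (10) and equations valid on $X$. The face is also proper. If $e>1$, manufacturing everything in period 1 makes (10) strict. If $e=1$, manufacturing everything just in time does so, because $l\ge2$. ∎

### A.5. Proof of Proposition 5

We need three lemmas. The first selects setups. Its colouring argument is that of Asinowski et al. (2013), repeated here for completeness.

**Lemma 1.** *Let $y\in[0,1]^N$, and let $\pi\in\mathbb R^N_+$ be a vector of sizes. There is a random $\nu\in\mathbb Z^N_+$, uniform over $8n$ outcomes, such that $\mathbb E\nu\le25y$ and every outcome has the following property. Let $J$ be an interval, let $\mathcal B$ be a family of disjoint subintervals, and let $J^0$ be the rest of $J$. Then for all $\lambda\ge0$,*

$$8\sum_{t\in J^0}\min\{\pi_t,\lambda\}\,y_t\le\lambda+\sum_{t\in J^0}\pi_t\nu_t+\sum_{B\in\mathcal B}\pi^B,\tag{12}$$

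*where $\pi^B$ is the largest $\pi_t$ with $t\in B$ and $\nu_t>0$, or zero if there is none.*

*Proof.* Let $\chi=8n$, and make $\lfloor200ny_t\rfloor$ copies of each period $t$. Insert the copies, in order of nonincreasing size, into a list sorted by period. We maintain a partial colouring with $\chi$ colours such that:

- no colour repeats among $\chi$ consecutive copies;
- every colour occurs among any $3\chi-2$ consecutive copies.

Inserting an uncoloured copy preserves the first property. For each colour, it may create one maximal run of exactly $3\chi-2$ copies that misses this colour. The middle $\chi$ copies of the run have no repeated colour and miss one colour, so one of them is uncoloured. Give it the missing colour. It has at least $\chi-1$ copies of the run on either side, so both properties hold for this colour again.

Choose a colour uniformly, and let $\nu_t$ count the copies of $t$ that finally have it. Then $\mathbb E\nu_t\le25y_t$.

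For an interval $J'$ and $\tau\ge0$, let $J'_\tau=\{t\in J':\pi_t>\tau\}$. The copies of $J'_\tau$ were consecutive at some stage, so there are at most $3\chi(1+\nu(J'_\tau))$ of them. Rounding down lost at most $n$ copies. Hence $200n\,y(J'_\tau)\le25n(1+\nu(J'_\tau))$, that is,

$$8\,y(J'_\tau)\le1+\nu(J'_\tau).$$

Delete from $J$ the intervals $B\in\mathcal B$ with $\pi^B>\tau$, and apply this bound to each remaining piece. We obtain

$$8\,y(J^0\cap J_\tau)\le1+\nu(J^0\cap J_\tau)+|\{B\in\mathcal B:\pi^B>\tau\}|.$$

Integrating over $0\le\tau\le\lambda$ gives (12). ∎

The second lemma describes when given capacities admit no production plan.

**Lemma 2.** *Let $u^r,u^m,v,w\in\mathbb R^N_+$ and $w_0=0$. Suppose that (2) has no nonnegative solution with $I^r_0=I^s_0=I^s_n=0$, $x^c\le u^c$, $I^s\le v$ and $I^r\le w$. Then there are $A=[k,l]$ and $T'\subseteq N$ such that either*

$$w_{k-1}+v(\partial T')+u^m(T')+u^r(T'\setminus A)<d(T')-r(A)\tag{13}$$

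*and $[\min T',\max T']\setminus T'\subseteq A$, or*

$$w_l+v(\partial T')+u^r(T'\cap A)<r(A)-d(N\setminus T').\tag{14}$$

*Proof.* The equations describe a flow on nodes $(r,t)$, $(s,t)$ and a root. The root is the tail of all manufacturing arcs and the head of the arc $I^r_n$. By Gale (1957), if no flow exists, some node set $W$ has net demand larger than its entering capacity.

This deficiency is additive over the connected components of $W$, and also over those of its complement. The network is connected, so passing to a violated component reduces the number of arcs between the two sides. We may therefore assume that both sides are connected.

Let $V$ be the side without the root, and let $A=\{t:(r,t)\in V\}$. Being connected, $V$ has a node in every period between its first and last periods. If $A$ were not an interval, a maximal run of periods missing from $A$ between two of its elements would have all its $s$-nodes in $V$. Its $r$-nodes would then be separated from the root. So $A$ is an interval, possibly empty.

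Put $T'=\{t:(s,t)\in W\}$. If $V=W$, we obtain (13) and the stated inclusion. Otherwise we obtain (14). ∎

*The construction.* Fix a point $z=(x,y,I)$ of the LP relaxation of (2)–(4) that satisfies (7). We treat the two lines independently and drop the superscript $c$. Let $\sigma_t=x_t/y_t$, with $\sigma_t=0$ if $y_t=0$.

In the first round, take $\nu^1$ from Lemma 1 with sizes $\sigma$, and put

$$u^1_t=\sigma_t\nu^1_t,\qquad v^1_b=8I^s_b+\sum_{t\le b}(\sigma_t-d_{t,b})^+\nu^1_t.$$

Let $T^*\subseteq N$ minimize

$$f(T)=u^1(T)+v^1(\partial T)-d(T).$$

This is a directed cut function minus a modular function, so it is submodular. It is also additive over blocks.

In the second round, let $\pi_t=\min\{\sigma_t,d^{T^*}_t\}$ on $T^*$ and $\pi_t=0$ elsewhere. Take $\nu^2$ from Lemma 1 with sizes $\pi$, and put

$$u^2_t=\pi_t\nu^2_t,\qquad v^2_b=\sum_{t\le b}(\pi_t-d_{t,b})^+\nu^2_t.$$

The third lemma turns a cut of small capacity into a window cover with a small left side.

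**Lemma 3.** *Fix any outcome. Let $T'\subseteq N$ and $J=[p,q]$ with $p,q\in T'$, and write $C^i(V)=u^i(V\cap J)+v^i(\partial V\cap J)$ for $V\subseteq N$. There is a set $T$ that agrees with $T'$ outside $[p+1,q-1]$ such that*

$$\Delta:=d(T)-d(T')+C^1(T')+C^2(T')\ge0$$

*and, for every $\lambda>0$,*

$$8\Big(I^s(\partial T\cap J)+\sum_{t\in T\cap J}\phi_t(T,\lambda)\Big)\le3\lambda+3\Delta.\tag{15}$$

*Proof.* Let $M$ be the smallest interval containing $J\setminus(T'\cup T^*)$. If $M$ is nonempty, its two ends lie in neither $T'$ nor $T^*$. Define

$$T=(T'\cup J)\setminus(M\setminus T^*),\qquad T''=T\cap T'.$$

*Step 1: a lower bound on $\Delta$.* No block of $T'$ or $T''$ crosses an end of $M$. By additivity, submodularity and the choice of $T^*$,

$$f(T')-f(T'')=f(T'\cap M)-f(T'\cap M\cap T^*)\ge f\big((T'\cap M)\cup T^*\big)-f(T^*)\ge0.$$

Since $T'$ and $T''$ agree outside $[p+1,q-1]$, this says that $C^1(T')-d(T')\ge C^1(T'')-d(T'')$. Therefore

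$$\Delta\ge d(T\setminus T')+C^1(T'')+C^2(T')\ge0.\tag{16}$$

*Step 2: the inventory terms and the periods of $T\setminus T'$.* Call the blocks of $T\setminus T'$ *holes*. Each hole lies in $T^*\cap[p+1,q-1]$, and is either contained in $M$ or disjoint from it.

A hole $B=[a,b]$ is *inner* if $b+1\in T''$. In that case $b$ belongs to both $\partial T'$ and $\partial T''$. Otherwise $b+1\in M\setminus T^*$, and we call the hole *terminal*. Put $\beta_B=d(B)+v^1_b$ for an inner hole and $\beta_B=d(B)$ for a terminal hole.

Let $\eta_B=v^1_{a-1}$ if $a-1\in\partial T$, and let $\eta_B=0$ otherwise. In the first case $a-1\in M\setminus T^*$. Hence $f(T^*)\le f(T^*\setminus B)$ gives

$$u^1(B)+\eta_B\le\beta_B.\tag{17}$$

In a terminal hole, $\phi_t\le\min\{x_t,d_{t,b}y_t\}$. In an inner hole,

$$\phi_t\le x_t=\min\{x_t,d_{t,b}y_t\}+(x_t-d_{t,b}y_t)^+,$$

and by (7) the last terms sum to at most $I^s_b\le v^1_b/8$. Apply (12) for the first round to the interval $B$, with $\mathcal B=\emptyset$ and $d(B)$ in place of $\lambda$. For both kinds of hole we obtain $8\sum_{t\in B}\phi_t\le\beta_B+u^1(B)$.

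Let $G$ be the set of periods of $\partial T\cap J$ that do not immediately precede a hole. Since $8I^s\le v^1$, (17) yields

$$8\Big(I^s(\partial T\cap J)+\sum_{t\in T\setminus T'}\phi_t\Big)\le2\sum_B\beta_B+v^1(G).\tag{18}$$

*Step 3: the periods of $T''$ in $J\setminus M$.* The set $J\setminus M$ consists of at most two intervals. A terminal hole in it can only be a final segment of the left interval, and we discard that segment. Apply (12) for the first round to each interval, with its inner holes as $\mathcal B$. If $t$ lies in an inner hole $B=[a,b]$ and $\nu^1_t>0$, then $\sigma_t\le d_{t,b}+v^1_b\le\beta_B$. Thus

$$8\sum_{t\in T''\cap(J\setminus M)}\phi_t\le2\lambda+u^1(T''\cap J)+\sum_{B\not\subseteq M}\beta_B.\tag{19}$$

*Step 4: the periods of $T''$ in $M$.* The sets $T$ and $T^*$ agree on $M$, and the last period of $M$ belongs to neither. So $\phi_t=\min\{\pi_t,\lambda\}y_t$ on $T\cap M$, while $\pi_t=0$ on $M\setminus T$.

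Apply (12) for the second round to $M$, with its holes as $\mathcal B$. Let $t\in B=[a,b]$ have $\nu^2_t>0$. If $B$ is terminal, then $\pi_t\le d(B)$. If $B$ is inner, then $\pi_t\le d(B)+v^2_b$ and $b\in\partial T'\cap J$. Thus

$$8\sum_{t\in T''\cap M}\phi_t\le\lambda+C^2(T')+\sum_{B\subseteq M}\beta_B.\tag{20}$$

Finally, $G$ and the set of last periods of inner holes are disjoint subsets of $\partial T''\cap J$. Therefore

$$\sum_B\beta_B+v^1(G)+u^1(T''\cap J)\le d(T\setminus T')+C^1(T'').$$

Adding (18)–(20), and using this bound and (16), gives (15). ∎

*Completion of the proof.* Let $z\in P^W$. For line $c$, write $u^c=u^1+u^2$ and $v^c=v^1+v^2$. Put $v=\max\{v^r,v^m\}$ coordinatewise, and $w=8I^r$. We claim that these capacities admit a production plan in every outcome. If not, Lemma 2 gives one of two cases.

*Case (13).* Let $J=[\min T',\max T']$, so that $T'\setminus A=J\setminus A$. Apply Lemma 3 to the manufacturing line, and set

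$$\lambda=d(T)-r(A),\qquad\Omega=w_{k-1}+v(\partial T'\setminus J)+u^r(J\setminus A).$$

By (13), $\lambda>\Delta+\Omega\ge0$. The set $J\setminus A$ contains $T\setminus A$ and consists of at most two intervals. So (12), for the first round of the remanufacturing line, gives

$$8\sum_{t\in T\setminus A}\phi^r_t\le2\lambda+u^r(J\setminus A).$$

Also $\partial T\setminus J=\partial T'\setminus J$. By (15), eight times the left side of (8) is at most $5\lambda+3\Delta+\Omega<8\lambda$. So $z$ violates (8).

*Case (14).* If $T'\cap A=\emptyset$, then $z$ violates (9) for $A$ and $T'$. Otherwise let $J$ be the smallest interval containing $T'\cap A$. Apply Lemma 3 to the remanufacturing line, and set

$$\lambda=r(A)-d(N\setminus T),\qquad\Omega=w_l+v(\partial T'\setminus J).$$

By (14), $\lambda>\Delta+\Omega\ge0$. Since $T\cap A=T\cap J$, eight times the left side of (9) is at most $3\lambda+3\Delta+\Omega<8\lambda$. So $z$ violates (9).

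Both cases contradict $z\in P^W$, which proves the claim.

In each outcome, take a plan within the capacities, with setups $\min\{1,\nu^1_t+\nu^2_t\}$ on each line. This is a point of $X$. Let $\hat z$ be the average of these points. Each round has $\mathbb E\nu\le25y$, conditionally on the first round in the case of the second, and $\pi\le\sigma$. Hence

$$\hat y\le50y,\qquad\hat x\le50x,\qquad\hat I^r\le8I^r.$$

By (7),

$$\hat I^s_b\le8I^s_b+50\sum_c\sum_{t\le b}(x^c_t-d_{t,b}y^c_t)^+\le58I^s_b.$$

Thus $\hat z\le58z$, and $Z\le58Z^W$ because the costs are nonnegative. Proposition 3 gives $Z^W\le Z$. ∎

### A.6. Proof of Corollary 1

Rescale so that all data are integers. Then $Z$ is an integer, because fixing $y$ leaves a network flow problem. For an integer $\zeta$, run the ellipsoid method (Grötschel et al., 1988) on the set of points of $P^W$ with cost at most $\zeta$.

At a query point, first check the cost bound, the relaxation of (2)–(4), and (7). If they hold, enumerate the $(8n)^4$ outcomes of the construction and solve a flow problem for each. The colourings, the minimum cuts $T^*$, and the sets in Lemmas 2 and 3 are all computable in polynomial time.

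If some outcome is infeasible, the proof of Proposition 5 produces a violated inequality (8) or (9). Selecting the smaller term in each minimum gives a separating hyperplane of polynomial encoding length. If all outcomes are feasible, the cheapest plan costs at most $58\zeta$, and we stop.

In polynomial time we therefore either find a plan of cost at most $58\zeta$ or prove that $\zeta<Z$. Binary search ends with a success at some $\zeta$ and a failure at $\zeta-1$. Then $\zeta\le Z$, so the plan costs at most $58Z$. ∎
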